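# Sharp Sample Sizes for Sparse Estimation via Greedy and Non-convex Regularized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, non-convex regularized regression recovers sparse parameters from far fewer samples than $\ell_1$-regularization. We determine the size of this gain for Gaussian designs and for every true parameter. Let the non-zero magnitudes be $a_1\ge\dots\ge a_s$, with $\log p\ll s\ll p$. We prove that orthogonal matching pursuit (OMP) has a sharp phase transition at the sample size

$$N=\max_{1\le k\le s}\Big\{k+2\log(p/s)\,\frac{a_k^2+\dots+a_s^2}{a_k^2}\Big\}.$$

Above $N$ and for small noise, OMP followed by coordinate descent with a sharp concave regularizer converges to the oracle estimator. Below $N$, all methods that select a moderate number of columns by successive score maximization fail, whatever their computing power. The value of $N$ ranges from $(1+o(1))s$ to the $\ell_1$ threshold $2s\log(p/s)$. For Gaussian amplitudes it is about $0.214$ times the latter. The proofs use an exact representation of OMP by independent Ornstein–Uhlenbeck processes.

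## 1. Introduction

Sparse estimation recovers a vector in $\mathbb R^p$ with $s$ non-zero components from $n$ linear measurements. For Gaussian designs, the sample size of $\ell_1$-minimization is known exactly. It is $(2+o(1))s\log(p/s)$ when $p/s\to\infty$, whatever the non-zero values are [1, 6]. Non-convex and greedy methods often need much less.

Pan and Zhang [12] set out to explain this advantage. They proved that global solutions with sharp concave regularizers need much weaker sparse eigenvalue conditions than the $\ell_1$-norm. They extended this to approximate global and approximate stationary (AGAS) solutions. Their experiment on sample sizes computes such solutions by OMP followed by coordinate descent (CD), with essentially Gaussian amplitudes. Their theory does not say when this computation succeeds. Three questions remain.

1. How many samples does the computed solution need?
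2. Which property of the true parameter causes the gain over $\ell_1$?
3. Could another regularizer or selection rule gain more?

For OMP, Tropp and Gilbert [15] proved that $O(s\log p)$ samples suffice. Fletcher and Rangan [8] improved this to $(2+o(1))s\log p$. Zhang [17] obtained $O(s\log(p/s))$ by allowing $O(s)$ steps. Sufficient conditions that improve with the decay of the amplitudes appear in [4, 16]. The closest formula to ours is a sufficient condition of Fletcher, Rangan and Goyal [9]. It involves the smallest ratio of a component's power to that of the weaker ones, but their algorithm is told the ranking of the coordinates. Takeuchi [14] derived amplitude-dependent thresholds from the state evolution of Bayesian message passing with a known prior. To our knowledge, the phase transition of OMP itself has not been determined.

For lower bounds, evidence of a computational barrier at order $s\log(p/s)$ comes from overlap gaps [10] and low-degree tests [2]. Both concern parameters with equal amplitudes.

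The contributions of this paper are as follows.

- We find the sharp sample size of unmodified OMP for every true parameter (Theorem 1).
- We prove that this sample size is optimal in a large class of algorithms (Theorem 2). No complexity assumption is used.
- We give an exact finite-sample representation of the whole OMP trajectory, including its wrong selections (Theorem 3).
- We show that the same sample size is the threshold for computing AGAS solutions by OMP and CD (Theorem 4).

**Denotation.** We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. The $j$-th column of $X$ is $x_j$. The projection onto the orthogonal complement of the columns in $A$ is $P_A^\perp$. "With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ may change from line to line, and depend only on parameters declared fixed.

## 2. Preliminaries

We observe $y=X\theta^*+e$. The matrix $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1)$ entries, and $e\sim\mathcal N(0,\sigma^2I_n)$ is independent of it. The case $\sigma=0$ is allowed. The true parameter has support $\mathcal S$ and non-zero magnitudes $a_1\ge\dots\ge a_s>0$. The component with magnitude $a_k$ has *rank* $k$.

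All limits are taken along sequences of problems with

$$p/s\to\infty,\qquad s/\log p\to\infty .$$

Both may diverge arbitrarily slowly, and $a_1/a_s$ is unrestricted. We put $L=\log(p/s)$ and fix $\eta\in(0,1/2]$.

**Definition 1 (Critical Sample Size).**

$$N=N(\theta^*)=\max_{1\le k\le s}\Big\{k+2L\sum_{j\ge k}a_j^2/a_k^2\Big\}.\tag{1}$$

The term $k$ counts the degrees of freedom spent on the larger components. The other term is the number of samples needed to detect rank $k$ while the smaller components act as noise. For $L\ge1/2$ we have $s\le N\le 2sL+1$.

For support recovery in noise we assume that the zero gap $a_s$ exceeds the detection level:

$$\sigma^2\log p=o(Na_s^2).\tag{2}$$

OMP starts from $A_0=\emptyset$. At time $t$ it forms the residual $\omega_t=P_{A_t}^\perp y$. It obtains $A_{t+1}$ by adding the unselected index that maximizes $|x_j^T\omega_t|$. It stops when $\omega_t=0$ or no column is left, so it makes at most $n$ steps. Its estimate is the least squares fit on $A_t$.

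**Definition 2 (Selection Procedure).** A selection procedure with budget $m$ and batch size $B$ starts from the empty set and works in rounds.

1. Using $y$, the indices and columns selected so far, and its own randomness, it chooses a measurable score function $\phi$.
2. Among non-empty sets $J$ of at most $B$ unselected indices, it selects the one maximizing $\phi(J,(x_j)_{j\in J})$. Ties are broken by a fixed order.

It stops before more than $m$ indices have been selected. Its running time is unrestricted.

## 3. Sparse Estimation of Greedy Solutions

**Theorem 1 (Phase Transition of OMP).** *The following hold for every sequence of true parameters.*

*(a) If $n\ge(1+\eta)N$ and Eqn. (2) holds, then w.h.p. $\mathcal S\subset A_t$ for some $t\le s+s/L^2$. In particular, OMP returns $\theta^*$ exactly when $\sigma=0$.*

*(b) If $n\le(1-\eta)N$, then for any $\sigma\ge0$, w.h.p. no $A_t$ contains $\mathcal S$.*

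*If the hypotheses of (a) hold with $\log p$ in place of $L$ in Eqn. (1), then w.h.p. $A_s=\mathcal S$.*

No other selection rule improves on this threshold.

**Theorem 2 (Optimality).** *Let $n\le(1-\eta)N(\theta^*)$ and $\sigma\ge0$. There is a random parameter $\theta$, obtained from $\theta^*$ by multiplying its components by factors $1+o(1)$ and permuting the coordinates uniformly, with the following property. Every selection procedure with*

$$m\le s(p/s)^{\eta/4},\qquad B=o(s/L)$$

*selects all of $\mathrm{supp}(\theta)$ with probability at most $e^{-cN}$. If $N/s\to\infty$, all the factors can be taken equal to one.*

The factors change $N$ only by $1+o(1)$. They prevent a procedure tailored to $\theta^*$ from subtracting the large components without estimating them.

The next theorem is the main tool for Theorem 1. We treat the noise as a column that cannot be selected: $e=\theta_0^*x_0$, with $\theta_0^*=\sigma$ and $x_0\sim\mathcal N(0,I_n)$. Define

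$$\bar A_t=\{0,\dots,p\}\setminus A_t,\qquad E_t=\sum_{j\in\bar A_t}\theta_j^{*2},\qquad z_j(t)=\frac{x_j^T\omega_t}{\|\omega_t\|},\qquad \tau_t=\log\frac{\|y\|}{\|\omega_t\|}.$$

An *OU process* is a continuous centered Gaussian process with covariance $e^{-|\tau-\tau'|}$.

**Theorem 3 (Exact Representation).** *Let $n$, $p$ and $\theta^*\ne0$ be arbitrary. On an extension of the probability space there are independent OU processes $G_0,\dots,G_p$ such that almost surely, whenever $\omega_t\ne0$ and $j\in\bar A_t$,*

$$z_j(t)=G_j(\tau_t)+\theta_j^*b_t,\qquad b_t=\frac{\|\omega_t\|-\sum_{i\in\bar A_t}\theta_i^*G_i(\tau_t)}{E_t}.\tag{3}$$

Fletcher and Rangan [8] found a Brownian motion in the correlations of the columns outside $\mathcal S$, for a run that is restricted to $\mathcal S$. Theorem 3 covers all columns and the actual run. This allows wrong selections, and hence the factor $\log(p/s)$.

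**Corollary 1 (Random Amplitudes).** *If the non-zero magnitudes are i.i.d. copies of a fixed random variable $a>0$, then in probability*

$$\frac{N}{2s\log(p/s)}\to w(a):=\sup_{u>0}\frac{\mathbb E[a^2\,1\{a\le u\}]}{u^2}.$$

## 4. Discussion on Theorems 1 and 2

### 4.1 Comparison with the $\ell_1$-norm

Since $N\le2sL+1$, OMP never needs more samples than $\ell_1$-minimization, to first order. Corollary 1 gives the ratio of the two thresholds.

| Non-zero components | Ratio $w(a)$ |
|---|---|
| $\pm1$ | $1$ |
| uniform on $[-1,1]$ | $1/3$ |
| Gaussian | $\approx0.214$ |
| Laplace | $\approx0.170$ |

The Gaussian row corresponds to the experiment in [12]. These ratios are limits, and we do not claim that they are accurate at the dimensions used there.

### 4.2 Sample sizes of order $s$

Let $a_k=(p/s)^{-\varrho k/s}$ with $\varrho>0$ fixed. Summing the geometric series in Eqn. (1) gives

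$$N=(1+1/\varrho+o(1))\,s .$$

A dynamic range of $p/s$ therefore gives $N\sim2s$. This is essentially the sample size that Corollary 1 of [12] gives for global solutions, and here it is attained in polynomial time.

### 4.3 Examples of selection procedures

OMP and forward stepwise regression are selection procedures with $B=1$ and $m=n$. Iterative hard thresholding with a fixed step size and $O(s)$ retained components uses $O(s)$ selections per iteration.

CD from zero, with any component-decomposable regularizer, is also a selection procedure. From the selected columns one can simulate CD with all other coordinates held at zero. The score of $(j,x)$ is minus the first time at which coordinate $j$ would become non-zero if its column were $x$. The budget is the number of coordinates that are ever non-zero.

Large batches allow local search over neighborhoods of superpolynomial size. Theorem 2 does not cover algorithms that activate most of the columns, so it is not a lower bound for all polynomial-time algorithms.

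### 4.4 Comparison with sparse eigenvalue conditions

The conditions of [12] depend on $\theta^*$ only through $s$ and the zero gap. They give global solutions a large advantage even when all amplitudes are equal. In that case $N\sim2sL$, so Theorem 2 rules out any first-order advantage for the procedures it covers. For these procedures, the first-order gain comes entirely from the spread of the amplitudes.

## 5. Sparse Estimation of AGAS Solutions

Consider the minimax concave penalty and the objective

$$r(u)=\lambda\int_0^u\Big(1-\frac{x}{\lambda\gamma}\Big)_+dx,\qquad \mathcal F(\theta)=\frac{\|y-X\theta\|^2}{2n}+\sum_j r(|\theta_j|).$$

The CD method of [12] visits the coordinates cyclically. It replaces $\theta_j$ by a value $u$ that minimizes $\mathcal F$ in that coordinate plus $\psi(u-\theta_j)^2/2$. We fix $\psi,\gamma>0$ with $\gamma(2+\psi)<1$. Then $r$ is $(2+\psi)$-sharp concave over $(0,\lambda\gamma)$, in the terminology of [12].

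Let $\epsilon=2\sigma\sqrt n$, so that $\|e\|\le\epsilon$ w.h.p. We run OMP until $\|\omega_t\|\le\epsilon$, and start CD from its estimate.

**Theorem 4.** *Suppose $n\ge s/2$, $\epsilon=o(\lambda)$ and $\lambda=o(a_s)$.*

*(a) If $n\ge(1+\eta)N$, then w.h.p. the support after every sweep is exactly $\mathcal S$, and the iterates converge to the least squares fit $\theta^\circ$ on $\mathcal S$. Moreover, $\theta^\circ$ is stationary and $\mathcal F(\theta^\circ)\le\mathcal F(\theta^*)$.*

*(b) If $n\le(1-\eta)N$ and the true parameter is the $\theta$ of Theorem 2, then w.h.p. no iterate has a support containing $\mathrm{supp}(\theta)$.*

In (a), $\theta^\circ$ is an AGAS solution with both approximation errors equal to zero.

## 6. Conclusion

The quantity in Eqn. (1) is the sharp sample size of OMP and of the non-convex method built on it. It is also optimal among selection procedures. It identifies the parameters on which these methods beat the $\ell_1$-norm, and gives the size of the gain.

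We have not determined the threshold for fixed $p/s$. Theorem 3 remains exact there, and suggests a free boundary problem for killed OU processes.

## 7. Technical Proofs

We use three standard facts.

- **(F1)** $\mathbb P(|\chi_d^2-d|\ge2\sqrt{dx}+2x)\le2e^{-x}$ [11], and $\mathbb P(\chi^2_d\le ud)\le(eu)^{d/2}$ for $0<u<1$.
- **(F2)** The $\min(n,h)$ singular values of a standard Gaussian $n\times h$ matrix are at least $|\sqrt n-\sqrt h|-x$, with probability at least $1-e^{-x^2/2}$ [5].
- **(F3)** For an OU process, an interval $W$ and $\delta>0$, Borell's inequality gives $\mathbb P(\sup_W G^2\ge\ell)\le C_\delta(1+|W|)e^{-\ell/(2+\delta)}$.

### 7.1 Proof of Theorem 3

The proof uses successive Gaussian conditioning, as in the analyses of message passing [3] and stagewise OMP [7]. We write $\theta$ for $\theta^*$.

Let $(w_j)_{j\in J}$ be i.i.d. standard Gaussian vectors in a Euclidean space $H$, conditioned on $\sum_J\theta_jw_j=\kappa v$. Here $v$ is a fixed unit vector and $\theta_J\ne0$. The constraint acts separately on each coordinate of an orthonormal basis containing $v$. Therefore:

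1. The vector $(v^Tw_j)_{j\in J}$ has the law of $\xi+(\kappa-\theta_J^T\xi)\theta_J/\|\theta_J\|^2$, where $\xi$ is standard Gaussian.
2. The components orthogonal to $v$ are independent of this vector. They are i.i.d. standard Gaussian in $H\cap v^\perp$, conditioned on their $\theta$-weighted sum being zero.

Let $V_t$ be the span of $y$ and the columns in $A_t$. By time $t$ we reveal $y$, the selected indices and columns, and the projections of all columns on $V_t$. We maintain the following property. Given this information, the projections $w_j$ of the columns $j\in\bar A_t$ on $V_t^\perp$ are i.i.d. standard Gaussian, conditioned on $\sum\theta_jw_j=0$.

For $t=0$, condition on $y$ and apply 1 and 2 with $v=y/\|y\|$. The property follows, and $z(0)$ is a standard Gaussian vector $\xi_0$ plus a multiple of $\theta$.

At time $t$, the next index $i$ is determined by the revealed information. Reveal $w_i$. If $w_i=0$ or $E_{t+1}=0$, then $\omega_{t+1}=0$ almost surely and we are done.

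Otherwise, $P_{A_t}^\perp x_i=z_i(t)\,\omega_t/\|\omega_t\|+w_i$. Hence, for one of the two vectors $v=\pm w_i/\|w_i\|$,

$$\frac{\omega_{t+1}}{\|\omega_{t+1}\|}=\rho_t\frac{\omega_t}{\|\omega_t\|}+\sqrt{1-\rho_t^2}\,v,\qquad \rho_t=\frac{\|w_i\|}{\sqrt{z_i(t)^2+\|w_i\|^2}}=e^{-(\tau_{t+1}-\tau_t)}.$$

The remaining $w_j$ are now conditioned on $\sum\theta_jw_j=-\theta_iw_i$. Fact 2 gives the property at time $t+1$. Fact 1 gives, on $\bar A_{t+1}$,

$$z(t+1)=\rho_tz(t)+\sqrt{1-\rho_t^2}\,\xi_{t+1}+(\text{a multiple of }\theta).$$

Using auxiliary independent Gaussian variables, we take $\xi_{t+1}$ to be standard Gaussian in $\mathbb R^{p+1}$ and independent of everything revealed before it, including $\rho_t$.

Set $G(0)=\xi_0$ and $G(\tau_{t+1})=\rho_tG(\tau_t)+\sqrt{1-\rho_t^2}\,\xi_{t+1}$. This is the OU transition over a time step whose length is chosen before its innovation is drawn. Fill each step with conditionally independent OU bridges, and continue freely after the last step. By the strong Markov property, $G$ is a vector of independent OU processes.

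By induction, $z(t)-G(\tau_t)$ is a multiple $b_t\theta$ on $\bar A_t$. Finally, $\sum_{\bar A_t}\theta_jz_j(t)=y^T\omega_t/\|\omega_t\|=\|\omega_t\|$, which determines $b_t$. ∎

### 7.2 Proof of Theorem 1(a)

Write $\theta$ for $\theta^*$, and relabel so that $|\theta_j|=a_j$ for $j\in[s]$. Put

$$T_k=\sigma^2+\sum_{j\ge k}a_j^2\quad(k\le s+1),\qquad q(E)=\#\{k\le s:T_k>E\},\qquad f=s/L^2 .$$

By Eqn. (2), there is a constant $\alpha\in(0,1/8)$ such that eventually $k+2LT_k/a_k^2\le(1-4\alpha)n$ for all $k\le s$. Hence

$$s\le(1-4\alpha)n,\qquad a_k^2\ge\frac{2LT_k}{(1-4\alpha)(n-k)}.\tag{4}$$

Call the selection of $j$ at time $t$ *premature* if $\theta_j^2\le\sqrt L\,E_t/n$. Every selection outside $\mathcal S$ is premature. Call $t$ *regular* if $\mathcal S\not\subset A_t$ and at most $f$ earlier selections were premature. All estimates below are uniform over regular times.

**Step 1: $A_t$ is close to an initial segment.** Let $t$ be regular and $q=q(E_t)$. By Eqn. (4), every $j\le q$ has $a_j^2>2LE_t/n$. So at most $n/(2L)$ such indices are unselected.

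If $q+n/\sqrt L<j\le s$, then $a_j^2\le T_{q+1}/(j-q)\le\sqrt L\,E_t/n$. Since $E_t$ is non-increasing, such a $j$ can only have been selected prematurely. Consequently

$$t\le q(E_t)+o(n),\qquad t\le s+f\le(1-3\alpha)n.\tag{5}$$

Let $\mathcal A$ consist of the sets that have at most $f$ elements outside $[s]$ and, within $[s]$, differ from an initial segment in at most $3n/\sqrt L$ places. We have shown that $A_t\in\mathcal A$. Counting gives

$$\log|\mathcal A|=O\big(\log s+n\log L/\sqrt L+s/L\big)=o(n).$$

**Step 2: the residual and the drift.** For a fixed set $A$, the variable $\|P_A^\perp y\|^2$ is $\sigma^2+\sum_{j\in[s]\setminus A}a_j^2$ times a $\chi^2_{n-|A|}$ variable. By (F1) and a union bound over $\mathcal A$, w.h.p.

$$\|\omega_t\|^2=(1+o(1))(n-t)E_t.\tag{6}$$

Let $\Lambda_i=2^{-i}T_1$. Say that $t$ is in *phase* $i$ if $\Lambda_{i+1}<E_t\le\Lambda_i$. By Eqns. (5) and (6), $\tau_t$ then lies in a deterministic interval $W_i$ of length $O(1)$.

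If $k$ is the first unselected index, then $\sigma^2+a_k^2\le E_t\le s(\sigma^2+a_k^2)$. So the possible phases form a deterministic set $\mathcal I$ of size at most $s(\log_2s+2)$.

For fixed $J$ with $\theta_J\ne0$, the process $\sum_J\theta_jG_j/\|\theta_J\|$ is an OU process. Consider the $e^{o(n)}$ sets $J=\{0,\dots,s\}\setminus A$ and $J=[k]\setminus A$, with $A\in\mathcal A$ and $k\le s$. By (F3), w.h.p. for all these sets and all $\tau\in\bigcup_{\mathcal I}W_i$,

$$\Big|\sum_{j\in J}\theta_jG_j(\tau)\Big|\le o(\sqrt n)\,\|\theta_J\|,\qquad \max_j|G_j(\tau)|\le4\sqrt{\log p}.\tag{7}$$

We work on these events. Eqns. (3), (6) and (7) give

$$b_t=(1+o(1))\sqrt{(n-t)/E_t}.\tag{8}$$

**Step 3: the winning correlation.** Let $M_t=\max_{j\in[p]\setminus A_t}|z_j(t)|$. We claim that some $k\le s$ satisfies

$$T_k>(1-\alpha)E_t,\qquad M_t\ge(1-o(1))\,b_ta_k .$$

Suppose first that $\sigma^2\le(1-\alpha)E_t$. Take the least $k$ for which $J=[k]\setminus A_t$ has $\|\theta_J\|^2\ge\alpha E_t$. Minimality gives the bound on $T_k$. Since $b_t\|\theta_J\|\ge c\sqrt n$, Eqn. (7) gives

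$$M_t\|\theta_J\|_1\ge\sum_J\theta_jz_j(t)=(1+o(1))\,b_t\|\theta_J\|^2\ge(1-o(1))\,b_ta_k\|\theta_J\|_1 .$$

Suppose next that $\sigma^2>(1-\alpha)E_t$. Take any unselected $k\le s$. Then $T_k\ge\sigma^2$, and $b_ta_k\ge c\sqrt n\,a_s/\sigma\gg\sqrt{\log p}$ by Eqn. (2). The second bound in Eqn. (7) proves the claim.

Put $q'=q((1-\alpha)E_t)$. The claim gives $M_t\ge(1-o(1))b_ta_{q'}$. Since $q'\ge q(E_t)$, Eqn. (5) gives $n-t\ge(1-o(1))(n-q')$. By Eqns. (4) and (8), eventually

$$M_t^2\ge(1-o(1))\frac{1-\alpha}{1-4\alpha}\,2L\ge2(1+3\alpha)L.\tag{9}$$

There may be many phases, so we need a better bound in those containing few components. Let $q_i=q(\Lambda_{i+2})$ and $d_i=q_{i+1}-q_i$. Then $\sum_id_i\le s$.

Call a phase *exceptional* if $\sigma^2>\Lambda_{i+3}$. At most three possible phases are exceptional, because $E_t\ge\sigma^2$. In every other phase,

$$(d_i+1)a_{q_i}^2\ge T_{q_i}-T_{q_{i+1}+1}>\Lambda_{i+2}-\Lambda_{i+3}=\Lambda_i/8 .$$

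In phase $i$ we have $q'\le q_i$. Thus, outside the exceptional phases,

$$M_t^2\ge cn/(d_i+1).\tag{10}$$

**Step 4: counting premature selections.** Suppose $j$ is selected prematurely at a regular time in phase $i$. Then $|\theta_j|b_t=O(L^{1/4})=o(M_t)$. By Eqns. (3), (9) and (10),

$$\sup_{W_i}G_j^2\ge\ell_i:=\max\{2(1+2\alpha)L,\ cn/(d_i+1)\},$$

where the second entry is omitted in exceptional phases.

Let $Z$ count the pairs $(i,j)\in\mathcal I\times[p]$ that satisfy this inequality. Note that $1/(2+\alpha)>(1+\alpha)/(2+4\alpha)$. Hence (F3), with $\delta=\alpha$, bounds the probability for one pair by $Ce^{-(1+\alpha)L}e^{-c\ell_i}$. Separating the phases with $d_i=0$, and using $e^{-x}\le1/x$ for the others,

$$\sum_{i\in\mathcal I}e^{-c\ell_i}\le3+|\mathcal I|e^{-cn}+C\sum_i d_i/n=O(1).$$

Therefore $\mathbb EZ=O(pe^{-(1+\alpha)L})=O(se^{-\alpha L})=o(f)$, and $Z\le f$ w.h.p.

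Distinct premature selections at regular times give distinct pairs. By induction, every time with $\mathcal S\not\subset A_t$ is regular. So OMP selects all of $\mathcal S$ with at most $f$ wrong selections.

The argument is unchanged for $L=\log p$. In that case $\mathbb EZ=O(p^{-\alpha})$, which proves the last assertion of the theorem. ∎

### 7.3 Proof of Theorem 2

Put $\beta=\eta^2/20$ and $u_0=\beta n/L$. Let $x_{(j)}$ and $\theta_{(j)}$ denote the column and coefficient that have rank $j$ in $\theta^*$.

We use the following property of Definition 2: deleting columns that have not been selected by a given round does not change the run up to that round. The deleted columns then act as noise. The next lemma bounds the success probability of such a run by a change of measure, a standard device in converses for support recovery [13].

**Lemma 1.** *Let the support be placed uniformly at random. Let $U,D$ be fixed disjoint sets of ranks, where $|U|\ge u_0$ and the coefficients on $U$ are those of $\theta^*$. Condition on the positions of the ranks outside $U$, and on the columns of the ranks outside $U\cup D$. Suppose that then*

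$$y=y_0+\sum_{j\in U}\theta_{(j)}x_{(j)}+\zeta .$$

*Here $y_0$ is constant, and $\zeta\sim\mathcal N(0,\Sigma)$ is independent of the remaining positions and of the columns outside $D$. Put $v=\sum_Ua_j^2$, and suppose that $\Sigma$ is invertible with*

$$\tfrac12\,v\operatorname{tr}\Sigma^{-1}\le(1-\eta/2)\beta n.\tag{11}$$

*Then a procedure with budget $m\le s(p/s)^{\eta/4}$, run with the columns of $D$ deleted, selects all of $U$ with probability at most $e^{-cn}$.*

**Proof.** Let $\mathbb P$ be the conditional law of the positions of $U$, the undeleted columns and $y$. Define $\mathbb Q$ by drawing $y\sim\mathcal N(y_0,\Sigma+vI)$ independently of the rest. Then

$$\log\frac{d\mathbb P}{d\mathbb Q}=\tfrac12\log\det(I+v\Sigma^{-1})-\tfrac12\zeta^T\Sigma^{-1}\zeta+\tfrac12(y-y_0)^T(\Sigma+vI)^{-1}(y-y_0).$$

The first term is at most the left side of Eqn. (11). Under $\mathbb P$, each quadratic form is $\chi_n^2$. By (F1), the log-likelihood ratio is at most $(1-3\eta/8)\beta n$, except with $\mathbb P$-probability $e^{-cn}$.

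Under $\mathbb Q$, the run is independent of the positions of $U$. It selects all of them with probability at most

$$\Big(\frac m{p-s}\Big)^{u_0}\le e^{-(1-\eta/4-o(1))\beta n}.$$

The $\mathbb P$-probability is therefore at most $e^{-cn}+e^{-(\eta/8-o(1))\beta n}$. ∎

We turn to the theorem. A procedure may ignore rows, so we can take $n=\lfloor(1-\eta)N\rfloor$. Then $s=O(n)$, $u_0\to\infty$ and $B=o(u_0)$. Let $k^*$ attain the maximum in Eqn. (1), and write $N=k^*+2L\mu$. We choose a rank $k$ and a number $h<k$.

*Case 1: $2L\mu\ge\eta N/2$.* Take $k=k^*$ and $h=\min\{k-1,\lfloor(1-\beta)n\rfloor\}$. If $N/s\to\infty$, this case always occurs and we take $h=0$ instead. With either choice,

$$n-h\le(1-\eta+o(1))\,2L\mu,\qquad u_0\le\eta\mu/5 .\tag{12}$$

There are at least $\mu\ge u_0$ ranks from $k$ on.

*Case 2: $2L\mu<\eta N/2$.* Now $s>(1-\eta/2)N$, so $n\le(1-\eta/2)s$. Take $h=\lceil(1-\eta/4)s\rceil$ and $k=h+1$. Again there are at least $u_0$ ranks from $k$ on.

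In both cases $|n-h|\ge cn$. By (F2), except with probability $e^{-cn}$, the $\min(n,h)$ singular values of $(x_{(1)},\dots,x_{(h)})$ are at least $c\sqrt n$. Multiply the coefficient of each rank $j\le h$ by $1+L^{-1/4}g_j$, with the $g_j$ i.i.d. standard Gaussian.

Suppose the procedure selects the whole support. Consider the first round after which at least $u_0$ ranks in $\{k,\dots,s\}$ are selected. They form a set $U$ with $u_0\le|U|<u_0+B$. The run with $D=\{k,\dots,s\}\setminus U$ deleted also selects $U$. There are $e^{O(n\log L/L)}=e^{o(n)}$ possible sets $U$, so it suffices to verify Eqn. (11) for each.

For a fixed $U$, we have $v\le(1+o(1))u_0a_k^2$ and

$$\Sigma=\Big(\sigma^2+\sum_{j\in D}a_j^2\Big)I+L^{-1/2}\sum_{j\le h}a_j^2\,x_{(j)}x_{(j)}^T .$$

The largest $\min(n,h)$ eigenvalues are at least $cna_k^2/\sqrt L$. They contribute $O(u_0\sqrt L)=o(n)$ to the left side of Eqn. (11). In Case 2 there are no other eigenvalues.

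In Case 1, the other $n-h$ eigenvalues are at least $\mu a_k^2-v\ge(1-\eta/4)\mu a_k^2$. By Eqn. (12), they contribute at most

$$\frac{1-\eta+o(1)}{1-\eta/4}\,Lu_0\le(1-3\eta/4+o(1))\,\beta n .$$

Thus Eqn. (11) holds, and the success probability is at most $e^{-cn}$.

Finally, condition on $\max_{j\le h}|g_j|\le L^{1/8}$. This event has probability $(1-o(1))^h=e^{-o(n)}$, so the bound persists with a smaller $c$. All the factors are now $1+O(L^{-1/8})$. ∎

### 7.4 Proof of Theorem 1(b)

OMP selects at most $n$ columns, so we may assume $n\ge s$. Its success probability is invariant under permutations of the coordinates. If $N/s\to\infty$, Theorem 2 therefore applies directly. By passing to subsequences, it remains to treat $N=O(s)$.

Let $k$ attain the maximum in Eqn. (1), and write $N=k+2L\mu$. Call the ranks below $k$ the *head* and the others the *tail*. Since $k\le n$,

$$\eta N\le2L\mu\le N,\qquad n-k\le(1-\eta)2L\mu,\qquad u_0=\beta n/L\le\eta\mu/10 .$$

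**Early times.** Call $t$ *early* if the squared magnitudes of the unselected head ranks sum to at least $(2/\eta)\mu a_k^2$. At such a time, some set of at most $\lceil2\mu/\eta\rceil$ of these ranks already reaches this sum.

Suppose a set $U$ of exactly $\lceil u_0\rceil$ tail ranks has been selected at an early time. Delete the rest of the tail and such a set of head ranks. The two sets can be chosen in $e^{o(n)}$ ways, because $\mu=O(n/L)$. For each choice, $\Sigma\succeq(2/\eta)\mu a_k^2I$, so the left side of Eqn. (11) is at most $(1/2+o(1))\beta n$. By Lemma 1, w.h.p. fewer than $u_0$ tail ranks are selected at early times.

**Late times.** Call $t$ *late* if it is not early, $t\le n-u_0$, and fewer than $2u_0$ tail ranks have been selected. Put $T=\sigma^2+\mu a_k^2$. At late times,

$$(1-\eta/2)T\le E_t\le(1+2/\eta)T .$$

Moreover, $A_t\cap\mathcal S$ has at least $k-o(n)$ elements and belongs to a fixed family of $e^{o(n)}$ sets. By (F1), w.h.p. at all late times,

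$$u_0e^{-L^3}E_t\le\|\omega_t\|^2\le(n-k+o(n))E_t .$$

The upper bound uses $\|\omega_t\|\le\|P^\perp_{A_t\cap\mathcal S}y\|$ and a union bound over that family. The lower bound uses a union bound over all sets of size at most $n-u_0$. There are at most $e^{n(L+1)}$ of them, and each fails with probability at most $e^{-u_0(L^3-1)/2}$.

Thus $\tau_t$ lies in one deterministic interval $W$ of length $O(L^3)$. As in Eqn. (7), w.h.p. the sum in the formula for $b_t$ is $o(\sqrt{nE_t})$ at all late times. Hence

$$a_k^2b_t^2\le\frac{n-k+o(n)}{(1-\eta/2)\mu}\le(1-\eta/2)\,2L.\tag{13}$$

Divide $W$ into $O(L^4)$ intervals of length at most $1/L$. Put $\ell=\sqrt{(1-\eta/4)2L}$. An OU process that starts such an interval in $[\ell+1,\ell+2]$ stays above $\ell$ throughout it with probability $1-o(1)$. So the expected number of $j\in[p]\setminus\mathcal S$ with $G_j\ge\ell$ on the whole interval is at least $se^{\eta L/8}\gg n$.

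By Chernoff's bound, w.h.p. every interval has more than $n$ such indices. At any time one of them is unselected. The winning correlation is therefore at least $\ell$ at all late times.

By Eqns. (3) and (13), a tail index $j$ selected at a late time satisfies $\sup_W|G_j|\ge c\sqrt L$. By (F3), the expected number of such indices is $O(sL^3e^{-cL})=o(u_0)$.

So w.h.p. the selections made at times $t\le n-u_0$ include fewer than $2u_0$ tail ranks. The remaining steps add at most $u_0$. The tail has at least $\mu>3u_0$ elements, so it is never exhausted. ∎

### 7.5 Proof of Corollary 1

We have

$$\max_k\sum_{j\ge k}a_j^2/a_k^2=\sup_{u>0}\sum_j(a_j/u)^2\,1\{a_j\le u\}.$$

Each function $x\mapsto(x/u)^21\{x\le u\}$ has total variation $2$ on $[0,\infty)$. By the Glivenko–Cantelli theorem, the right side divided by $s$ converges to $w(a)$. The term $k$ in Eqn. (1) is at most $s=o(sL)$. ∎

### 7.6 Proof of Theorem 4

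W.h.p. $\|e\|\le\epsilon$, and $n/2\le\|x_j\|^2\le2n$ for all $j$. Let $\omega=y-X\theta$ be the current residual. The update of coordinate $j$ minimizes

$$\tfrac12\kappa_j(u-\bar u)^2+r(|u|),\qquad \kappa_j=\psi+\|x_j\|^2/n,\qquad \bar u=\theta_j+\frac{x_j^T\omega}{n\kappa_j}.\tag{14}$$

The function $r$ has slope $\lambda$ at zero and is constant beyond $\lambda\gamma$. So the minimizer is $0$ if $|\bar u|\le c\lambda$, and it is $\bar u$ if $|\bar u|\ge C\lambda$.

**(a)** The hypotheses imply Eqn. (2). By Eqn. (6), $\|\omega_t\|\ge c\sqrt n\,a_s>\epsilon$ while $\mathcal S\not\subset A_t$. Once $\mathcal S\subset A_t$, we have $\|\omega_t\|\le\epsilon$. Hence OMP stops at a set $A\supset\mathcal S$ with at most $f$ further elements.

By (F2) and a union bound over these $e^{o(n)}$ sets, w.h.p. the smallest singular value of $X_A$ is at least $c\sqrt n$. The initial point $\theta^0$ therefore satisfies $\|\theta^0-\theta^*\|_1=O(\epsilon)$.

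We show by induction over the updates that the iterate is supported in $A$ and that

$$\|\omega\|\le\epsilon+\sqrt{2n}\sum_j|\theta_j^0|=O(\epsilon\sqrt n),$$

where the sum runs over the indices outside $\mathcal S$ already visited. These statements give $\|\theta-\theta^*\|=O(\epsilon)$, and so $\bar u=\theta_j^*+O(\epsilon)$ in the next update.

- If $j\notin\mathcal S$, the new value is zero. This changes $\omega$ by $\theta_j^0x_j$ on the first visit, and not at all afterwards.
- If $j\in\mathcal S$, the new value is $\bar u$, which does not increase $\|\omega\|$.

This completes the induction. After the first sweep, CD is the damped Gauss–Seidel method for the strictly convex least squares problem on $\mathcal S$, so it converges to $\theta^\circ$. The limit is fixed by every coordinate update, and hence is stationary. Both $\theta^\circ$ and $\theta^*$ have exactly $s$ non-zero components, all larger than $\lambda\gamma$ in magnitude. Their penalties are equal, which gives $\mathcal F(\theta^\circ)\le\mathcal F(\theta^*)$.

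**(b)** Since $\kappa_j<1/\gamma$, the function in Eqn. (14) is strictly concave on $(0,\lambda\gamma)$ and on $(-\lambda\gamma,0)$. A non-zero update therefore has magnitude at least $\lambda\gamma$. This is the zero gap property of [12].

Because of the proximal term, each change from zero to non-zero decreases $\mathcal F$ by at least $\psi\lambda^2\gamma^2/2$. Initially $\mathcal F(\theta^0)\le\epsilon^2/(2n)+n\lambda^2\gamma/2$. So only $O(n)$ coordinates are ever non-zero.

By Section 4.3, the whole computation agrees w.h.p. with a selection procedure that has $B=1$ and budget $O(sL)\le s(p/s)^{\eta/4}$. Theorem 2 applies. ∎

## References

[1] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

[2] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

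[3] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 2011.

[4] M. Davenport, M. Wakin. Analysis of orthogonal matching pursuit using the restricted isometry property. *IEEE Trans. Inform. Theory*, 2010.

[5] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[6] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

[7] D. Donoho, Y. Tsaig, I. Drori, J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inform. Theory*, 2012.

[8] A. Fletcher, S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process.*, 2012.

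[9] A. Fletcher, S. Rangan, V. Goyal. Ranked sparse signal support detection. *IEEE Trans. Signal Process.*, 2012.

[10] D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression: estimating squared error and a phase transition. *Ann. Statist.*, 2022.

[11] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[12] Z. Pan, C. Zhang. Relaxed sparse eigenvalue conditions for sparse estimation via non-convex regularized regression. arXiv:1306.3343, 2013.

[13] J. Scarlett, V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory*, 2017.

[14] K. Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. *IEEE Trans. Inform. Theory*, 2025.

[15] J. Tropp, A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory*, 2007.

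[16] J. Wen, R. Zhang, W. Yu. Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery. *IEEE Trans. Signal Process.*, 2020.

[17] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 2011.
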